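# Score Prediction in Multilevel Functional Principal Component Analysis: Failure of Fixed Truncation and a Minimax Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of subject-level scores and curves in multilevel functional principal component analysis (MFPCA). There are $I$ subjects and $n$ curves, observed completely on a common grid of $L$ points, and the mean functions are known. Scores are usually computed from the mixed model equations of a truncated expansion. We prove that this fails on dense grids. Suppose the data are balanced and Gaussian, the total covariance has infinite rank, the retained eigenvalues are simple, the smoothed moment estimators are root-$I$ consistent, and $L\gg\sqrt I$. Then the large-sample error at a fixed truncation tends to infinity as the proportion of variance retained tends to one. This holds for every subject-level score that the noise-free curves do not determine exactly.

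We then find the minimax excess risk over the oracle best linear unbiased predictor. For Gaussian data with smoothness $\alpha$ between subjects and $\beta$ within subjects, and under a mild balance condition, the rate for a subject with $J$ visits is

$$\min\Big\{\frac1J,\ \frac{d_\alpha}{n}+\frac{d_\beta}{nJ}\Big\},\qquad d_p=\min\{L,(nL)^{1/(2p+1)}\}.$$

A noniterative predictor attains it without knowing the smoothness or the noise variance.

**Keywords:** multilevel models; best linear unbiased prediction; mixed model equations; minimax regret

## 1 Introduction

Wearable devices and sleep studies record one densely sampled curve per person on each of several occasions. MFPCA (Di et al., 2009) splits these curves into a subject-level part and a visit-level part. The scores of the subject-level part then represent the person in later analyses.

Cui et al. (2023) made MFPCA feasible for data as large as the National Health and Nutrition Examination Survey (NHANES), with 1440 measurements per day. Their method keeps enough components to reach a chosen percentage of variance explained (PVE) and solves the mixed model equations (MME) for the scores. They show that both covariance functions can be estimated at the parametric rate on dense grids. Their theory does not cover the scores, which they name as the main purpose of the analysis. Truncated expansions are also used for prediction by Greven et al. (2010), Shou et al. (2015), Cederbaum et al. (2016) and Werkmann et al. (2026).

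With one level, a score is an inner product with the curve, and dense sampling recovers it (Gajardo et al., 2021). Minimax rates for single-level eigenfunctions are also known (Yan and Yao, 2026). With two levels, a score must be separated from visit-level variation that dense sampling does not remove.

The cost of estimating the best linear unbiased predictor (BLUP) is understood in fixed dimension (Efron and Morris, 1972; Das et al., 2004; Ito and Kubokawa, 2018). The closest high-dimensional results concern spiked models with dimension proportional to sample size. There, Dobriban et al. (2020) study empirical linear prediction, Gavish et al. (2023) derive optimal shrinkage with an estimated noise covariance, and Fan et al. (2018) study principal components of random effects. To our knowledge, no minimax result is available for separating two functional levels whose covariances are both unknown.

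We make three contributions.

1. We show that fixed truncation makes MME scores arbitrarily inaccurate in the large-sample, dense-grid limit as the PVE approaches one. The result covers balanced Gaussian models of infinite rank with simple eigenvalues, apart from scores that are exactly recoverable.
2. We construct a predictor with a finite-sample oracle inequality for sub-Gaussian data, arbitrary covariances and arbitrary numbers of visits. In the setting where the MME fail, it attains the oracle risk.
3. We prove a lower bound for every design. It matches the upper bound jointly in the numbers of curves, visits and grid points under a mild balance condition.

Section 2 reviews score prediction in MFPCA, and Section 3 introduces the new predictor. Section 4 states the theory and Section 5 discusses its scope. All proofs are in Sections S.1–S.4.

## 2 Score Prediction in MFPCA

As in the theory of Cui et al. (2023), the mean functions are known and have been subtracted. We observe

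$$Y_{ij}(s_\ell)=Z_i(s_\ell)+W_{ij}(s_\ell)+\epsilon_{ij}(s_\ell),\qquad s_\ell=\ell/L,$$

for $i\le I$, $j\le J_i$ and $\ell\le L$. Let $n=\sum_iJ_i$. The errors are white with variance $\sigma^2>0$. The covariance $K_B$ of $Z_i=\sum_k\xi_{ik}\phi_k$ has eigenpairs $(\lambda_k^{(1)},\phi_k)$. The covariance $K_W$ of $W_{ij}=\sum_k\zeta_{ijk}\psi_k$ has eigenpairs $(\lambda_k^{(2)},\psi_k)$. A bar denotes an average over visits.

We identify grid vectors with step functions in $L_2[0,1]$ and write $f^L$ for the step version of $f$. On this $L$-dimensional space the error covariance is $\delta\,\mathrm{Id}$, where $\delta=\sigma^2/L$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. When $J_i\ge2$, put

$$V_i=(J_i-1)^{-1}\sum_j(Y_{ij}-\bar Y_i)\otimes(Y_{ij}-\bar Y_i).$$

Algorithm 1 describes the existing method for $J_i=J$. The matrix $S$ is a symmetric smoother, such as the spline smoother of the fast covariance estimator FACE (Xiao et al., 2016).

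**Algorithm 1: Truncated MME**

1. Compute $\hat K_W=I^{-1}\sum_iV_i$ and $\hat K_B=I^{-1}\sum_i\bar Y_i\otimes\bar Y_i-\hat K_W/J$.
2. Set $\tilde K_B=S\hat K_BS$ and $\tilde K_W=S\hat K_WS$, and obtain an estimate $\hat\sigma^2$.
3. Keep the first $N_1$ eigenpairs of $\tilde K_B$ and the first $N_2$ of $\tilde K_W$, computed on the grid. Let $\hat H=[\hat\phi_1,\dots,\hat\phi_{N_1},\hat\psi_1,\dots,\hat\psi_{N_2}]$, and let $\hat\Lambda_1,\hat\Lambda_2$ be the diagonal matrices of eigenvalues.
4. Solve the MME for each subject.

The MME minimize a penalized sum of squares that separates into visit means and deviations from them. The part involving the means gives

$$\begin{pmatrix}\hat\xi_i\\ \hat{\bar\zeta}_i\end{pmatrix}=\Big(\hat H^T\hat H+\frac{\hat\sigma^2}{L}\hat D\Big)^{-1}\hat H^T\bar Y_i,\qquad \hat D=\mathrm{diag}(\hat\Lambda_1^{-1}/J,\ \hat\Lambda_2^{-1}).\tag{1}$$

The penalty in (1) vanishes as $L$ grows, while the discarded components remain in $\bar Y_i$.

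To see the effect, use the true parameters with $N_1=N_2=1$ and $\lambda_1^{(1)}=\lambda_1^{(2)}/J=1$. Let $\psi_1=\phi_1\cos\vartheta+f\sin\vartheta$ for a unit vector $f\perp\phi_1$. The predicted score gives $\langle f,\bar Y_i\rangle$ the weight

$$-\frac{\sin\vartheta\cos\vartheta}{\sin^2\vartheta+2\delta/J+\delta^2/J^2}.$$

For $L=1440$, $J=5$ and $\sigma=1$, this weight can be about 30 in absolute value. Discarded variance in the direction $f$ is then multiplied by about 900. Theorem 1 shows that such amplification is the general case.

## 3 Covariance-Adjusted Prediction

The new method predicts the whole subject-level curve first and extracts scores afterwards. In this section, and in Theorems 2 and 3, all curves and covariances are restricted to the grid.

Fix a target subject with $J\ge1$ visits and drop its index. Write $\bar Y=Z+\bar U$, where $U_j=W_j+\epsilon_j$, and put

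$$\Omega=(K_W+\delta\,\mathrm{Id})/J,\qquad \Sigma=K_B+\Omega,\qquad v=\mathrm{tr}K_W+\sigma^2=J\,\mathrm{tr}\,\Omega .$$

Differences between visits are uncorrelated with $(Z,\bar Y)$. The oracle BLUP is therefore $\tilde Z=F^*\bar Y$ with $F^*=K_B\Sigma^{-1}$. The regret of a predictor is

$$\mathrm{Reg}(\hat Z)=E\|\hat Z-\tilde Z\|^2 .$$

For Gaussian data it equals the excess risk $E\|\hat Z-Z\|^2-E\|\tilde Z-Z\|^2$.

### 3.1 Weighted Moment Estimators

Take three disjoint sets of subjects $\mathcal I_1,\mathcal I_2,\mathcal I_3$ that exclude the target. Rotating four folds gives a prediction for everyone.

Let $t_i=\min(1,J_i/J)$ if $J_i\ge2$, and $t_i=0$ otherwise. For $g=2,3$, define $I_g=\sum_{i\in\mathcal I_g}t_i^2$ and

$$\hat K_g=\sum_{i\in\mathcal I_g}\frac{t_i^2}{I_g}\Big(\bar Y_i\otimes\bar Y_i-\frac{V_i}{J_i}\Big),\qquad \hat\Omega_g=\sum_{i\in\mathcal I_g}\frac{t_i^2}{I_g}\frac{V_i}{J},\qquad \hat\Sigma_g=\hat K_g+\hat\Omega_g .$$

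These are unbiased for $K_B$, $\Omega$ and $\Sigma$. The effective number of subjects is $I_*=\min(I_2,I_3)$.

### 3.2 Adjustment and Shrinkage

Let $e_1,\dots,e_L$ be an orthonormal basis on the grid, such as the trigonometric or discrete polynomial basis. Let $P_c$ project onto its first $c$ elements. We use $b$ basis functions for the subject level and $c\ge b$ for the visit level, and we set $Q=P_c-P_b$.

From disjoint pairs of visits in $\mathcal I_1$, form the $m=\sum_{i\in\mathcal I_1}\lfloor J_i/2\rfloor$ differences $D=(Y_{i,2j}-Y_{i,2j-1})/\sqrt2$. Let $\hat\Gamma$ be the least squares coefficient of $P_bD$ on $QD$. Define

$$\hat A=P_b-\hat\Gamma Q,\qquad \hat F_{b,c}=(\hat A\hat K_2\hat A^T)(\hat A\hat\Sigma_2\hat A^T)^{-1}\hat A,\tag{2}$$

using Moore–Penrose inverses where needed.

The operator $\hat A$ is the covariance adjustment of Rao (1967). It uses high-frequency visit-level variation to cancel low-frequency visit-level variation. The rest of (2) is an empirical BLUP in $b$ dimensions, in which no principal component is discarded.

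### 3.3 Selection of the Dimensions

Choose an integer $\bar c\le\min(L,n)$, with default $\min(L,n)$. Let $\mathcal C$ consist of $\bar c$ and the numbers $1,2,4,\dots$ below it. The candidates are $\mathrm{Id}$ and the operators $\hat F_{b,c}$ with $b\le c$ in $\mathcal C$. Their number is $q\le(2+\log_2\bar c)^2$.

Although $Z$ is never observed, the risk of the rule $F\bar Y$ has the unbiased estimate

$$\mathrm{CV}(F)=\mathrm{tr}\{(\mathrm{Id}-F)\hat K_3(\mathrm{Id}-F)^T+F\hat\Omega_3F^T\}.\tag{3}$$

### 3.4 The Algorithm

**Algorithm 2: Covariance-adjusted prediction**

1. If $I_*<q$, set $\hat Z=\bar Y$ and go to step 5.
2. Compute the candidates (2).
3. Let $\hat F$ be the candidate that minimizes (3).
4. Project $(\mathrm{Id}-\hat F)\bar Y$ onto the centered ball of radius $\hat r=(I_*\,\mathrm{tr}\,\hat\Omega_3)^{1/2}$. Subtract the result from $\bar Y$ to obtain $\hat Z$.
5. Report $\hat Z$ and the scores $\langle\hat\phi_k,\hat Z\rangle$, where the $\hat\phi_k$ are the eigenfunctions of $P_{\bar c}\hat K_2P_{\bar c}$.

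Step 4 guards against a rare, nearly singular fit. The basis coefficients and traces cost $O(nL\bar c)$ operations. Each distinct value of $J$ then costs $O(n\bar c^2+q\bar c^3)$.

When both levels have smoothness at least one, Theorem 3 allows $\bar c=\min\{L,n,\lceil(nL)^{1/3}\rceil\}$. The cost per distinct $J$ is then $O(nL\bar c)$, the order of FACE with $\bar c$ basis functions.

## 4 Theory

Estimated eigenfunctions are signed so that $\langle\hat\phi_k,\phi_k\rangle\ge0$, and likewise at level 2.

### 4.1 Failure of Fixed Truncation

**Assumption 1.** The $Z_i$, $W_{ij}$ and errors are independent, centered and Gaussian. The covariance functions are fixed and continuous, $\sigma^2$ is fixed, and $J_i=J\ge2$ is fixed.

**Assumption 2.**

(a) $K_B+K_W$ has infinite rank.

(b) $N_1,N_2$ are fixed, and the retained eigenvalues of each covariance are positive and simple.

(c) $I\to\infty$ and $L/\sqrt I\to\infty$.

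(d) $S$ is nonrandom, $\|S\|\le1$, and $E\|SZ^L-Z\|^2+E\|SW^L-W\|^2\to0$.

(e) $\|\tilde K_B-K_B\|+\|\tilde K_W-K_W\|=O_p(I^{-1/2})$ and $0\le\hat\sigma^2=O_p(1)$.

The rate in (e) is the parametric rate of Cui et al. (2023). For Lipschitz covariances, part (d) and this rate follow from (c) even with $S=\mathrm{Id}$. Indeed, the bias is $O(1/L)$ in operator norm and $E\|Y_{ij}\|^4$ is bounded.

Let $e_k^*=E(\xi_k\mid Z+\bar W)-\xi_k$ be the error of the best predictor from complete noise-free curves. Put $R_k=E(e_k^*)^2$ and

$$\eta_k(N_1,N_2)=\sum_{l>N_1}\frac{\mathrm{cov}(e_k^*,\xi_l)^2}{\lambda_l^{(1)}}+\sum_{l>N_2}\frac{\mathrm{cov}(e_k^*,\bar\zeta_l)^2}{\lambda_l^{(2)}/J},$$

with sums over positive eigenvalues. Parseval's identity gives $\eta_k(0,0)=R_k$. Thus $\eta_k$ is the tail of a convergent series, and it tends to zero as the PVE at both levels tends to one.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For $k\le N_1$, let $\mathrm{MSE}_k=I^{-1}\sum_i(\hat\xi_{ik}-\xi_{ik})^2$ be the error of Algorithm 1.*

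*(a) If $R_k>0$, then*

$$P(\mathrm{MSE}_k>t)\to1\qquad\text{for every } t<R_k^2/\eta_k(N_1,N_2).$$

*This bound tends to infinity as the PVE at both levels tends to one.*

*(b) Suppose some function in $\mathrm{span}(\phi_1,\dots,\phi_{N_1})\cap\mathrm{span}(\psi_1,\dots,\psi_{N_2})$ is not orthogonal to $\phi_k$. Then the error diverges at this fixed truncation, with*

$$\min(I,L^2/I)=O_p(\mathrm{MSE}_k).$$

For comparison, the constant prediction zero has error $\lambda_k^{(1)}$.

The condition $R_k>0$ says only that the score is not determined by the noise-free curves. It holds whenever $\phi_k=K_W^{1/2}h$ for some $h$. In that case a linear predictor $\langle a,Z+\bar W\rangle$ with $x=\langle a,\phi_k\rangle$ has risk at least $\lambda_k^{(1)}(x-1)^2+x^2/(J\|h\|^2)$. Minimizing over $x$ gives

$$R_k\ge\big(1/\lambda_k^{(1)}+J\|h\|^2\big)^{-1}.$$

For example, this covers every continuously differentiable $\phi_k$ when $W$ is a stationary Ornstein–Uhlenbeck process.

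The failure is easy to miss. The fitted mean curve from (1) has norm at most $\|\bar Y_i\|$, so large errors at the two levels cancel in the fit. Also, the main simulation model of Cui et al. (2023) has eight linearly independent eigenfunctions, so there $R_k=0$.

### 4.2 An Oracle Inequality

**Assumption 3.** The three families $(Z_i)$, $(W_{ij})$ and $(\epsilon_{ij})$ are independent, and each is i.i.d. and centered. Each such vector $x$ satisfies $\|\langle f,x\rangle\|_{\psi_2}\le\kappa(E\langle f,x\rangle^2)^{1/2}$ for all $f$.

Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Let $\rho_c$ be the regret of the oracle BLUP of $P_cZ$ from $P_c\bar Y$.

**Theorem 2.** *Under Assumption 3 there is a constant $C$, depending only on $\kappa$, such that Algorithm 2 satisfies $\mathrm{Reg}(\hat Z)\le Cv/J$. Moreover, for all $b\le c$ in $\mathcal C$,*

$$\mathrm{Reg}(\hat Z)\le C\Big(\rho_c+\frac vJ\,\frac{c+q}{I_*}\Big),\tag{4}$$

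$$\mathrm{Reg}(\hat Z)\le\frac{Cv}{J}\Big\{\frac{J\,E\|Z-P_bZ\|^2+E\|W-P_cW\|^2}{\delta}+\frac{b+q}{I_*}+\frac cm\Big\}.\tag{5}$$

No condition is placed on ranks, eigenvalue gaps, angles between the levels or numbers of visits.

**Corollary 1.** *Suppose Assumption 1 holds and the basis is trigonometric or polynomial. Let $I,L,\bar c\to\infty$ at arbitrary relative rates, with $I_*/I$ bounded away from zero. Then Algorithm 2 satisfies $\mathrm{Reg}(\hat Z)\to0$. If $\lambda_k^{(1)}$ is positive and simple, then*

$$E(\langle\hat\phi_k,\hat Z\rangle-\xi_k)^2\to R_k .$$

### 4.3 The Minimax Rate

Fix $\alpha,\beta,M,\sigma^2>0$. Let $\mathcal P$ be the class of Gaussian models with the independence structure of Assumption 3, error variance $\sigma^2$, and

$$E\|Z-P_kZ\|^2\le M(k+1)^{-2\alpha},\qquad E\|W-P_kW\|^2\le M(k+1)^{-2\beta},\qquad 0\le k<L .$$

For the trigonometric basis, these are Sobolev-type conditions of orders $\alpha$ and $\beta$. Define

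$$d_p=\min\{L,(nL)^{1/(2p+1)}\},\qquad r^*=\min\Big\{\frac1J,\ \frac{d_\alpha}{n}+\frac{d_\beta}{nJ}\Big\}.$$

**Theorem 3.** *Let $L\ge3$.*

*(a) For every design $(J_1,\dots,J_I)$, every target subject and every predictor based on all the data,*

$$\sup_{\mathcal P}\mathrm{Reg}(\hat Z)\ge r^*/C .$$

*The same bound holds for the regret of the leading score alone, even if $\phi_1$ is known and both covariances have rank at most two.*

*(b) Suppose $I_*\ge n/(\kappa_0J)$, $m\ge n/\kappa_0$ and $\bar c\ge\min\{n,\max(d_\alpha,d_\beta)\}$. Then Algorithm 2 satisfies*

$$\sup_{\mathcal P}\mathrm{Reg}(\hat Z)\le Cr^* .$$

*The constants depend only on $\alpha,\beta,M,\sigma^2$ and, in (b), on $\kappa_0$.*

The default $\bar c$ always meets its condition. With evenly divided folds, the balance conditions on $I_*$ and $m$ hold in two common cases:

- The $J_i$ are bounded and a fixed fraction of the subjects have repeated visits.
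- All $J_i$ are at least two and lie within a fixed factor of one another.

For bounded $J$, the scores of Algorithm 2 also have regret $O(r^*)$ whenever the relevant eigenvalue gap is bounded below (Section S.4).

With bounded numbers of visits and $p=\min(\alpha,\beta)$, the rate becomes

$$r^*\asymp\min\big\{1,\ L/I,\ (L/I^{2p})^{1/(2p+1)}\big\}.$$

Under the balance conditions, the oracle can therefore be matched uniformly over $\mathcal P$ **if and only if $L=o(I^{\max(1,2p)})$**. The parametric rate $1/I$ is possible only for bounded $L$. This reverses the familiar transition for covariance estimation, where a dense grid yields the parametric rate. A finer grid lets the oracle exploit smaller differences between the two levels, and learning those differences takes more subjects.

The two levels also play different roles. In a balanced design,

$$Jr^*=\min\Big\{1,\ \frac{d_\alpha}{I}+\frac{d_\beta}{IJ}\Big\}.$$

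The effective dimension of the subject level is divided by the number of subjects, and that of the visit level by the number of curves.

## 5 Discussion

Accurate covariance estimates and a high PVE do not ensure accurate multilevel scores. The truncated model treats everything it discards as white noise, and on a dense grid it then nearly stops shrinking. Predicting the curve before extracting its scores avoids this. Algorithm 2 does so at the minimax rate under the conditions of Theorem 3.

Theorem 1 takes the large-sample limit at fixed $N_1,N_2$ and then lets the PVE approach one. A fixed PVE threshold gives such ranks asymptotically, provided the total variances are estimated consistently and the threshold is not a tie. The theorem does not cover ranks that grow with $L$, as under the additional eigenvalue threshold $1/L$ of Di et al. (2009). Nor does it cover their projection method, whose residuals include the discarded dimensions. Assumption 2(d) is used only when the retained spaces intersect, so data-driven smoothing is otherwise allowed.

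All results assume known means and complete curves on a common grid. We report no numerical study, and Theorem 1 does not quantify the error in NHANES or any other particular dataset.

## Supplementary Material

We use the following standard facts. The first three are in Vershynin (2018, Chapters 2 and 4).

- For independent centered variables, $\|\sum x_i\|_{\psi_2}^2\le C\sum\|x_i\|_{\psi_2}^2$. For any variables, $\|xy\|_{\psi_1}\le\|x\|_{\psi_2}\|y\|_{\psi_2}$.
- If the $x_i$ are independent and centered with $\|x_i\|_{\psi_1}\le a_i$, then $P(|\sum x_i|>t)\le2\exp\{-C^{-1}\min(t^2/\sum a_i^2,\ t/\max a_i)\}$. This is Bernstein's inequality.
- The unit sphere of $\mathbb R^b$ has a net of at most $9^b$ points $u$ such that $\|G\|\le2\max_u|u^TGu|$ for every symmetric $G$.
- A symmetric perturbation $\Delta$ moves an eigenvalue by at most $\|\Delta\|$. It moves the suitably signed eigenfunction of a simple eigenvalue by at most $C\|\Delta\|/\text{gap}$. These are the Weyl and Davis–Kahan inequalities; see Yu et al. (2015).

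### S.1 Proof of Theorem 1

The mechanism is related to the nonconvergence of least squares projection in ill-posed problems (Seidman, 1980). Stein (2014) describes other failures of low-rank models with white noise on dense designs.

Let $N=N_1+N_2$, and let $H:\mathbb R^N\to L_2$ be the population version of $\hat H$. By Assumption 2(b,e), $\|\hat H-H\|=O_p(I^{-1/2})$ and $\|\hat D\|=O_p(1)$. Put $\Sigma_0=K_B+K_W/J$, $\mathcal N=\ker H$ and $d=\dim\mathcal N$.

Because the total rank is infinite, there is an $N$-dimensional space $\mathcal E\supset\mathrm{ran}H$ spanned by eigenfunctions of $K_B$ or $K_W$ with positive eigenvalues. Each such eigenfunction $f$ satisfies $\langle a,f\rangle^2\le C\langle a,\Sigma_0a\rangle$ for all $a$. Hence

$$\|P_{\mathcal E}a\|\le C\|\Sigma_0^{1/2}a\|\qquad\text{for all }a\in L_2.\tag{6}$$

Let $\mathcal E_0$ be the orthogonal complement of $\mathrm{ran}H$ in $\mathcal E$. It has dimension $d$.

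**Step 1: sampling error separates intersecting spaces.** Define $G_I=\sqrt I\,P_{\mathcal E_0}\hat H|_{\mathcal N}$, which is $O_p(1)$. We claim that $G_I^{-1}=O_p(1)$. There is nothing to prove if $d=0$.

Fix nonzero $f\in\mathcal E_0$ and nonzero $u=(u',u'')\in\mathcal N$. Then $u'\ne0$, because the $\psi_l$ are linearly independent. For $l\le N_1$, let $f_l=(\lambda_l^{(1)}-K_B)^{-1}f$, with the inverse taken on the orthogonal complement of $\phi_1,\dots,\phi_{N_1}$. The eigenvalue equation for $\hat\phi_l$ gives

$$\langle f,\hat\phi_l\rangle=\big\langle f_l,(\lambda_l^{(1)}-\hat\lambda_l^{(1)})\hat\phi_l+(\tilde K_B-K_B)\hat\phi_l\big\rangle=\langle f_l,(\tilde K_B-K_B)\phi_l\rangle+O_p(I^{-1}).$$

The same argument applies at level 2. Therefore

$$\langle f,G_Iu\rangle=\sqrt I\,\mathrm{tr}\{M_1(\tilde K_B-K_B)+M_2(\tilde K_W-K_W)\}+o_p(1),\tag{7}$$

where $M_1=\frac12\sum_lu_l'(f_l\otimes\phi_l+\phi_l\otimes f_l)$ and $M_2$ is its level-2 analogue.

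For fixed $h$, Assumption 2(d) and $\delta\to0$ give $\langle h,SY_{ij}\rangle\to\langle h,Z_i+W_{ij}\rangle$ in mean square. By Gaussianity the convergence also holds in fourth mean. The centered version of the leading term in (7) thus has the same normal limit as for noise-free curves, jointly over bases of $\mathcal E_0$ and $\mathcal N$. The expectation of that term is bounded, because both the term and its centered version are tight. Hence every subsequence has a further subsequence along which $G_I$ converges in law to a Gaussian matrix $G$.

Gaussian visit means are independent of within-subject sample covariances. The contribution of the means alone gives

$$\mathrm{var}\langle f,Gu\rangle\ge2\|\Sigma_0^{1/2}M_1\Sigma_0^{1/2}\|_{HS}^2 .$$

We show that the right side is positive. If $h\in\ker\Sigma_0$, then $K_Bh=0$, so $0=\langle f,h\rangle=\lambda_l^{(1)}\langle f_l,h\rangle$. Thus $f_l$, like $\phi_l$, lies in the closure of the range of $\Sigma_0^{1/2}$. If the right side were zero, we would have $\langle f_l,M_1\phi_l\rangle=0$ for every $l$. But this quantity equals $u_l'\|f_l\|^2/2$, which is nonzero for some $l$.

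By compactness, the vectors $Gu$ with $\|u\|=1$ have uniformly bounded densities on the $d$-dimensional space $\mathcal E_0$. Take an $\varepsilon$-net of the unit sphere of $\mathcal N$ with at most $C\varepsilon^{1-d}$ points. If $G$ is singular and $\|G\|\le B$, some net point satisfies $\|Gu\|\le B\varepsilon$. Therefore

$$P(G\text{ is singular},\ \|G\|\le B)\le C\varepsilon^{1-d}(B\varepsilon)^d\to0\qquad(\varepsilon\to0).$$

So $G$ is almost surely invertible. This holds for every subsequential limit, which proves the claim.

**Step 2: the predictor is nearly unbiased on the retained components.** Consider the map $(w_1,u)\mapsto P_{\mathcal E}\hat H(w_1+\sqrt I\,u)$ from $\mathcal N^\perp\oplus\mathcal N$ to $\mathrm{ran}H\oplus\mathcal E_0$. Its matrix is

$$\begin{pmatrix}H|_{\mathcal N^\perp}+o_p(1)&O_p(1)\\ o_p(1)&G_I\end{pmatrix},$$

and by Step 1 its inverse is $O_p(1)$. Uniformly over $w=w_1+\sqrt I\,u$, both $\|\hat Hw\|$ and $I^{-1/2}\|w\|$ are at most $O_p(1)(\|w_1\|+\|u\|)$. Together with (6), this gives

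$$\|\hat Hw\|+I^{-1/2}\|w\|\le O_p(1)\,\|\Sigma_0^{1/2}\hat Hw\|\qquad\text{uniformly in }w.\tag{8}$$

Let $\mathbf u_k$ be the $k$th coordinate vector. By (1), $\hat\xi_{ik}=\langle\hat a,\bar Y_i\rangle$, where

$$\hat a=\hat Hw,\qquad w=(\hat H^T\hat H+\hat\sigma^2\hat D/L)^{-1}\mathbf u_k .$$

For nonrandom $a$, define $e(a)=\langle a,Z+\bar W\rangle-\xi_k$ and $r(a)=Ee(a)^2$. Write $r=r(\hat a)$. Then $\|\Sigma_0^{1/2}\hat a\|\le\sqrt r+(\lambda_k^{(1)})^{1/2}$. Since $\hat H^T\hat a-\mathbf u_k=-\hat\sigma^2\hat Dw/L$, inequality (8) yields

$$\|\hat a\|=O_p(1)(1+\sqrt r),\qquad \|H^T\hat a-\mathbf u_k\|=O_p(\gamma_I)(1+\sqrt r),\tag{9}$$

where $\gamma_I=I^{-1/2}+\sqrt I/L\to0$.

The vectors $(\bar Y_i,\xi_{ik})$ are i.i.d. with bounded fourth moments. Their covariance converges in operator norm to that of $(Z+\bar W,\xi_k)$, so their sample second moment does too, in probability. Hence

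$$\mathrm{MSE}_k=r+o_p(1)(1+\|\hat a\|^2)=r+o_p(1)(1+r).\tag{10}$$

This step does not require $\hat a$ to be independent of the subjects being predicted.

**Step 3: near unbiasedness forces a large error.** For any $a$, the variable $e(a)-e_k^*$ is a function of $Z+\bar W$, so it is orthogonal to $e_k^*$. Thus $E\{e(a)e_k^*\}=R_k$.

Expand both factors in the orthonormal system of standardized scores $\xi_l$ and $\bar\zeta_l$. The coefficients of $e(a)$ on the retained scores are fixed multiples of the entries of $H^Ta-\mathbf u_k$. Apply Cauchy–Schwarz separately to the retained and the discarded scores:

$$R_k\le C\|H^Ta-\mathbf u_k\|+\sqrt{\eta_k\,r(a)} .$$

By (9) and (10), on the event $\mathrm{MSE}_k\le t$ this implies $R_k\le\sqrt{\eta_kt}+o_p(1)$. Part (a) follows.

In part (b), some $u\in\mathcal N$ has a nonzero $k$th coordinate. Since $H^T\hat a\perp u$, the norm $\|H^T\hat a-\mathbf u_k\|$ is bounded below by a positive constant. Then (9) gives $\gamma_I^{-2}=O_p(1+r)$, and (10) completes the proof. ∎

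### S.2 Proof of Theorem 2

Write $|F|_\Sigma^2=\mathrm{tr}(F\Sigma F^T)$, $\rho(F)=|F-F^*|_\Sigma^2$ and $\omega=v/J$. Let $\Theta=\mathrm{Id}-F^*=\Omega\Sigma^{-1}$. Since $\Omega\preceq\Sigma$,

$$\rho(\mathrm{Id})=|\Theta|_\Sigma^2\le\omega .$$

For a random vector $x$ belonging to the target subject, put $\|x\|_2^2=E\|x\|^2$, with the training data held fixed. Let $\Pi_x$ be the orthogonal projection onto the linear functionals of $x$. It acts on random vectors coordinate by coordinate.

**Lemma 1.** *Let $g\in\{2,3\}$. For fixed operators $F,G$ with a common codomain,*

$$\mathrm{var}\,\mathrm{tr}(F\hat\Sigma_gG^T)\le\frac{C|F|_\Sigma^2|G|_\Sigma^2}{I_*},\qquad P\Big\{\big|\mathrm{tr}\,F(\hat\Sigma_g-\Sigma)F^T\big|>\tfrac14|F|_\Sigma^2\Big\}\le2e^{-I_*/C}.$$

*The same bounds hold with $(\hat\Omega_g,\Omega)$ in place of $(\hat\Sigma_g,\Sigma)$. If $F$ has rank $b$, then $F\hat\Sigma_gF^T\succeq F\Sigma F^T/2$ except with probability at most $Cb/I_*$.*

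*Proof.* If $x$ is sub-Gaussian in the sense of Assumption 3, summing over coordinates and applying Cauchy–Schwarz gives

$$\|\langle Fx,Gx\rangle\|_{\psi_1}\le C(E\|Fx\|^2\,E\|Gx\|^2)^{1/2}.$$

Subject $i$ contributes $\bar Y_i\otimes\bar Y_i+(1/J-1/J_i)V_i$ to $\hat\Sigma_g$. The operator $V_i$ is the average of $D\otimes D$ over all scaled differences $D$ of two visits. Moreover,

$$\mathrm{cov}(\bar Y_i)\preceq\Sigma/t_i,\qquad |1/J-1/J_i|\,\mathrm{cov}(D)\preceq\Sigma/t_i .$$

The weighted $i$th summand of the trace therefore has $\psi_1$ norm at most $C|F|_\Sigma|G|_\Sigma\,t_i/I_g$. Independence and Bernstein's inequality give the first two claims. The proof for $\hat\Omega_g$ is the same.

For the last claim, whiten $F\Sigma F^T$ and use a net. The failure probability is at most $\min(1,2\cdot9^be^{-I_*/C})\le C'b/I_*$. ∎

**Lemma 2.** *Let $y=z+u$ and $y'=z'+u'$ be centered random vectors in one space. Suppose that for every $f$,*

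$$\|\langle f,y-y'\rangle\|_2\le\varepsilon\min\{\|\langle f,y\rangle\|_2,\|\langle f,y'\rangle\|_2\}.$$

*Then $\|\Pi_yz-\Pi_{y'}z'\|_2\le\|y-y'\|_2+\|u-u'\|_2+2\varepsilon\|u'\|_2$.*

*Proof.* The hypothesis gives $\|(\mathrm{Id}-\Pi_{y'})\Pi_y\|\le\varepsilon$, and the same with $y$ and $y'$ exchanged. Hence

$$\|\Pi_y-\Pi_{y'}\|=\|\Pi_y(\mathrm{Id}-\Pi_{y'})-(\mathrm{Id}-\Pi_y)\Pi_{y'}\|\le2\varepsilon .$$

Now use $\Pi_yz=y-\Pi_yu$ and the corresponding identity for $z'$. ∎

**Step 1: selection.** We prove that

$$\mathrm{Reg}(\hat Z)\le C\,E\min_F\rho(F)+C\omega\min(1,q/I_*),\tag{11}$$

where the minimum is over the candidates. This is immediate if $I_*<q$, so assume $I_*\ge q$. Condition on the first two folds.

With $\Delta=F^*-F$, expanding (3) gives

$$\mathrm{CV}(F)-\mathrm{CV}(F^*)=\mathrm{tr}(\Delta\hat\Sigma_3\Delta^T)+2\ell(F),\qquad \ell(F)=\mathrm{tr}\{\Delta(\hat\Sigma_3\Theta^T-\hat\Omega_3)\}.$$

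Since $\Sigma\Theta^T=\Omega$, the variable $\ell(F)$ has mean zero. By Lemma 1 its variance is at most $C\rho(F)\omega/I_*$. So $T^2=\sum_F\ell(F)^2/\rho(F)$, with $0/0=0$, satisfies $ET^2\le Cq\omega/I_*$.

Let $\mathcal A$ be the event that $\mathrm{tr}\,\hat\Omega_3\ge\omega/2$ and that $\mathrm{tr}(\Delta\hat\Sigma_3\Delta^T)$ is within $\rho(F)/4$ of $\rho(F)$ for every candidate. Lemma 1 gives $P(\mathcal A^c)\le Cqe^{-I_*/C}$. On $\mathcal A$, every candidate $F$ satisfies

$$\tfrac34\rho(\hat F)-2T\rho(\hat F)^{1/2}\le\tfrac54\rho(F)+2T\rho(F)^{1/2}.$$

It follows that $\rho(\hat F)\le C\{\rho(F)+T^2\}$.

Projection onto a ball is nonexpansive, so

$$\|\hat Z-\tilde Z\|\le\|(\hat F-F^*)\bar Y\|+(\|\Theta\bar Y\|-\hat r)_+ .$$

On $\mathcal A$, the square of the last term is at most $2\|\Theta\bar Y\|^4/(I_*\omega)$, whose expectation is at most $C\omega/I_*$.

On $\mathcal A^c$, use $\|\hat Z-\tilde Z\|\le\hat r+\|\Theta\bar Y\|$. Since $E\hat r^4\le CI_*^2\omega^2$, Cauchy–Schwarz bounds this contribution by $CI_*\omega P(\mathcal A^c)^{1/2}\le Cq\omega/I_*$. This proves (11). Taking $F=\mathrm{Id}$ gives the first assertion of the theorem.

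**Step 2: shrinkage.** This step and the next use the usual decomposition for least squares with random design; see Hsu et al. (2014).

Condition on $\hat A$. Let primes denote operators transformed by $\hat A$, so that $\Sigma'=\hat A\Sigma\hat A^T$ and $\hat\Sigma'=\hat A\hat\Sigma_2\hat A^T$ on the range of $P_b$. The operator $\Sigma'$ is invertible there because $\delta>0$. Put $\Theta'=\Omega'\Sigma'^{-1}$ and

$$Z^\dagger=\Pi_{\hat A\bar Y}(\hat AZ)=(\mathrm{Id}-\Theta')\hat A\bar Y .$$

The event $\mathcal A_2=\{\hat\Sigma'\succeq\Sigma'/2\}$ fails with probability at most $Cb/I_*$. On this event,

$$Z^\dagger-\hat F_{b,c}\bar Y=(\hat\Omega'-\Theta'\hat\Sigma')\hat\Sigma'^{-1}\hat A\bar Y,$$

and therefore

$$\|Z^\dagger-\hat F_{b,c}\bar Y\|_2\le2\|(\hat\Omega'-\Theta'\hat\Sigma')\Sigma'^{-1/2}\|_{HS}.$$

The matrix on the right has mean zero. Apply Lemma 1 to each of its entries and use $\mathrm{tr}(\Theta'\Sigma'\Theta'^T)\le\mathrm{tr}\,\Omega'$. This gives

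$$E\big(\|Z^\dagger-\hat F_{b,c}\bar Y\|_2^2\,1_{\mathcal A_2}\mid\hat A\big)\le C\,\frac b{I_*}\,\|\hat A\bar U\|_2^2 .\tag{12}$$

If $b=c$, then $\hat A=P_c$ and $\|Z^\dagger-\tilde Z\|_2^2=\rho_c$. In (11), use the candidate $\hat F_{c,c}$ on $\mathcal A_2$ and $\mathrm{Id}$ on its complement. This proves (4).

**Step 3: adjustment.** Let $\Gamma$ be the population regression coefficient of $P_bD$ on $QD$, and let $A=P_b-\Gamma Q$. Since $\mathrm{cov}(D)=J\Omega$, the vectors $A\bar U$ and $Q\bar U$ are uncorrelated. Also $\|A\bar U\|_2^2\le\|P_b\bar U\|_2^2\le\omega$.

Let $V_Q$ and $\hat V_Q$ be the population and sample second moments of $QD$. The net argument of Lemma 1 shows that $\mathcal A_1=\{\hat V_Q\succeq V_Q/2\}$ fails with probability at most $Cc/m$. For any fixed operator $B$,

$$B(\hat\Gamma-\Gamma)=\Big\{\frac1m\sum_D(BAD)(QD)^T\Big\}\hat V_Q^{-1}.$$

The summands are independent and centered. By Assumption 3 and Cauchy–Schwarz,

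$$E\{\|BAD\|^2\|V_Q^{-1/2}QD\|^2\}\le Cc\,E\|BAD\|^2 .$$

Hence

$$E\big(\|B(\hat A-A)\bar U\|_2^2\,1_{\mathcal A_1}\big)\le C\,\frac cm\,\|BA\bar U\|_2^2 .\tag{13}$$

**Step 4: approximation.** Put $\varepsilon^2=(J\,E\|Z-P_bZ\|^2+E\|W-P_cW\|^2)/\delta$, and define

$$Z^0=P_bZ,\qquad U^0=P_c\bar W+\bar\epsilon,\qquad Y^0=Z^0+U^0 .$$

Then $\|\bar U-U^0\|_2^2\le\|\bar Y-Y^0\|_2^2=\varepsilon^2\delta/J\le\varepsilon^2\omega$. For every $f$ it follows that

$$\|\langle f,\bar Y-Y^0\rangle\|_2\le\varepsilon\|\langle f,\bar\epsilon\rangle\|_2 .$$

Both $\bar Y$ and $Y^0$ contain $\bar\epsilon$ as an independent summand. Lemma 2 therefore applies to the pair $(\bar Y,Y^0)$ and to the pair $(\hat A\bar Y,\hat AY^0)$. For the second pair, note that $\hat AZ^0=Z^0$, $\hat AU^0=\hat A\bar U$ and $\|\hat A(\bar Y-Y^0)\|_2\le\varepsilon\|\hat A\bar U\|_2$. We obtain

$$\|\tilde Z-\Pi_{Y^0}Z^0\|_2\le4\varepsilon\sqrt\omega,\qquad \|Z^\dagger-\Pi_{\hat AY^0}Z^0\|_2\le3\varepsilon\|\hat A\bar U\|_2 .\tag{14}$$

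The vector $Y^0$ is linearly equivalent to the triple

$$AY^0=Z^0+A\bar U,\qquad Q\bar U,\qquad(\mathrm{Id}-P_c)\bar\epsilon .$$

The last two members are uncorrelated with $Z^0$ and with $AY^0$. Thus $\Pi_{Y^0}Z^0=BAY^0$ for a nonrandom operator $B$. Its norm may be large, but orthogonality of $Z^0$ and $\bar U$, followed by optimality of $B$, gives

$$\|BA\bar U\|_2\le\|BAY^0-Z^0\|_2\le\|AY^0-Z^0\|_2\le\sqrt\omega .$$

Also, $\Pi_{\hat AY^0}Z^0$ is the best approximation of $BAY^0$ by linear functions of $\hat AY^0$. Therefore

$$\|\Pi_{Y^0}Z^0-\Pi_{\hat AY^0}Z^0\|_2\le\|B(A-\hat A)Y^0\|_2=\|B(A-\hat A)\bar U\|_2 .\tag{15}$$

We may assume $c\le m$, since otherwise (5) follows from the first assertion. Then (13), applied with the identity operator, gives $E(\|\hat A\bar U\|_2^21_{\mathcal A_1})\le C\omega$. Combining (12)–(15),

$$E\{\rho(\hat F_{b,c})1_{\mathcal A_1\cap\mathcal A_2}\}\le C\omega(\varepsilon^2+b/I_*+c/m).$$

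On the complementary event, use the candidate $\mathrm{Id}$ in (11). This proves (5). ∎

### S.3 Proof of Corollary 1

Here $Z$ denotes the curve on $[0,1]$. Let $Z^*=E(Z\mid Z+\bar W)$ and $R=E\|Z^*-Z\|^2$. Continuity of $K_B$ gives $E\|Z^L-Z\|^2\to0$, so the choice between $Z$ and $Z^L$ as target does not affect the limits below. Because $\tilde Z$ is a function of $Z+\bar W$ and independent noise,

$$E\|\tilde Z-Z\|^2=R+E\|\tilde Z-Z^*\|^2 .\tag{16}$$

Let $f_1,f_2,\dots$ be the trigonometric or Legendre basis of $L_2[0,1]$, and fix $\varepsilon>0$. By Gaussianity and completeness, there are a power of two $c$ and numbers $B_{ll'}$ such that

$$\sum_{l,l'\le c}B_{ll'}\langle f_{l'},Z+\bar W\rangle f_l$$

has risk at most $R+\varepsilon$. Its grid version $\sum B_{ll'}\langle f_{l'}^L,\bar Y\rangle f_l^L$ converges to it in mean square.

The grid version is linear in $P_c\bar Y$ and takes values in the range of $P_c$. The BLUP of $P_cZ^L$ from $P_c\bar Y$ is the best such rule, and $\tilde Z$ is at least as good. By (16), $\limsup\rho_c\le\varepsilon$ and $\limsup E\|\tilde Z-Z^*\|^2\le\varepsilon$.

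Since $q=O(\log^2I)$ and $\varepsilon$ is arbitrary, (4) gives $\mathrm{Reg}(\hat Z)\to0$. Hence $\hat Z\to Z^*$ in mean square.

Applying Lemma 1 entry by entry gives

$$E\|\hat K_2-E\hat K_2\|_{HS}^2\le C(\mathrm{tr}\,\Sigma)^2/I_* .\tag{17}$$

Also $P_{\bar c}Z^L\to Z$ in mean square. Thus $P_{\bar c}\hat K_2P_{\bar c}\to K_B$ and $\hat\phi_k\to\phi_k$ in probability. Since $\|\hat\phi_k\|=1$, it follows that $\langle\hat\phi_k,\hat Z\rangle\to\langle\phi_k,Z^*\rangle$ in mean square. The limit has risk $R_k$. ∎

### S.4 Proof of Theorem 3

**Upper bound.** If $\max(d_\alpha,d_\beta)>n$, then $r^*=1/J$, and the first assertion of Theorem 2 suffices.

Otherwise choose $b\le c$ in $\mathcal C$ with

$$d_\alpha\le b\le2d_\alpha,\qquad \max(d_\alpha,d_\beta)\le c\le2\max(d_\alpha,d_\beta).$$

Either $b=L$ or $b^{2\alpha+1}\ge nL$. In both cases $L\,E\|Z-P_bZ\|^2\le Mb/n$. Similarly, $L\,E\|W-P_cW\|^2\le Mc/n$. Finally, $q\le C\log^2(2L)\le C'd_\alpha$. Substitution in (5) gives

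$$\mathrm{Reg}(\hat Z)\le C\{d_\alpha/n+d_\beta/(nJ)\}.$$

Together with the bound $Cv/J$, this proves (b).

For the scores, $\hat\phi_k$ is independent of the target subject, so

$$E(\langle\hat\phi_k,\hat Z\rangle-\langle\phi_k,\tilde Z\rangle)^2\le2\,\mathrm{Reg}(\hat Z)+2M\,E\|\hat\phi_k-\phi_k\|^2 .$$

We have $\|K_B-P_{\bar c}K_BP_{\bar c}\|^2\le4M\,E\|Z-P_{\bar c}Z\|^2$. By (17) and the Davis–Kahan inequality, the last term is at most $C(I_*^{-1}+E\|Z-P_{\bar c}Z\|^2)/\text{gap}^2$. This is $O(r^*)$ for bounded $J$.

**Lower bound, Step 1: two families of models.** We use Assouad's method (Tsybakov, 2009, Chapter 2). An index $\iota\in\{0,1\}$ specifies which level is perturbed. Put $(p,\nu)=(\alpha,J)$ if $\iota=1$, and $(p,\nu)=(\beta,1)$ if $\iota=0$. Define

$$\theta=\frac{M}{10\cdot4^{\max(\alpha,\beta)}},\qquad a=\min\Big(\frac14,\frac{\theta}{9^p\sigma^2}\Big),\qquad d=\min(L-2,\lfloor d_p\rfloor),\qquad t=a\min\Big(1,\frac{\nu d}n\Big).$$

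Note that $d\ge d_p/3$. Let $g$ range over the $2^d$ vectors $\sqrt{t/d}\sum_{l=3}^{d+2}\pm e_l$, all of which satisfy $\|g\|^2=t$. With independent standard normal variables $x_i,y_i,z_{ij}$, set

$$Z_i=2\sqrt\theta\,x_ie_1+J^{-1/2}y_i\big(\sqrt\theta\,e_2+\iota\sqrt\delta\,g\big),$$

$$W_{ij}=z_{ij}\big\{\sqrt\theta\,(e_1+e_2)+(1-\iota)\sqrt\delta\,g\big\}.$$

At each level, the variance in the first two coordinates is at most $5\theta$. Since $d^{2p+1}\le nL$, the remaining variance at the perturbed level is

$$\delta t/\nu\le a\sigma^2d^{-2p}\le\theta(d+2)^{-2p}.$$

All these models therefore belong to $\mathcal P$. The nonzero eigenvalues of $K_B$ are $4\theta$ and a number no larger than $2\theta$, so $\phi_1=e_1$. It suffices to bound the regret for $\xi_1=\langle e_1,Z\rangle$.

**Step 2: the oracle is affine in $g$.** For the target subject, put

$$\xi'=\sqrt J\,\xi_1,\qquad z=J^{-1/2}\sum_jz_j,\qquad X_l=\sqrt J\langle e_l,\bar Y\rangle,\qquad T=\sqrt{J/\delta}\,(\mathrm{Id}-P_2)\bar Y .$$

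Let $u=y$ if $\iota=1$, and $u=z$ if $\iota=0$. With independent standard normal errors,

$$X_1=\xi'+\sqrt\theta\,z+\sqrt\delta\,\epsilon_1,\qquad X_2=\sqrt\theta\,(y+z)+\sqrt\delta\,\epsilon_2,\qquad T=ug+\epsilon_T .\tag{18}$$

Conditioning first on $X=(X_1,X_2)$ and then on $T$ gives

$$E(\xi'\mid X,T)=f_0(X)+\gamma\langle g,T\rangle,\qquad \gamma=\frac{\mathrm{cov}(\xi',u\mid X)}{1+t\,\mathrm{var}(u\mid X)} .$$

Both $f_0$ and $\gamma$ depend on $g$ only through $t$. Conditioning on $X_2$ and then on $X_1$ gives

$$|\mathrm{cov}(\xi',u\mid X)|=\frac{4\theta J\sqrt\theta\,|\mathrm{cov}(z,u\mid X_2)|}{4\theta J+\theta\,\mathrm{var}(z\mid X_2)+\delta}\ge\frac{4\theta\sqrt\theta}{5\theta+\sigma^2}\cdot\frac{\theta}{2\theta+\sigma^2}.$$

So $|\gamma|$ is bounded below uniformly in $J$, $L$ and $n$.

**Step 3: reduction to estimating $g$.** The target's own mean carries information about $g$. We handle this by a change of measure.

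Let $\mathbb Q$ be the law of $(X,T)$ obtained by setting $u=0$ in (18), and let $\Sigma_{\mathbb Q}$ be its covariance. This law does not depend on $g$. Under it, $T$ is standard normal and independent of $X$.

The true covariance of $(X,T)$ is $\Sigma_{\mathbb Q}+hh^T$, where $h$ is the vector of coefficients of $u$ in (18). This vector is a linear combination of the coefficient vectors of the other standard normal variables. The weights are $1$ for the other member of $\{y,z\}$, $\pm(4J)^{-1/2}$ for $x$, and $g$ for $\epsilon_T$. Hence

$$h^T\Sigma_{\mathbb Q}^{-1}h\le1+\frac1{4J}+t\le3 .$$

The ratio of the true density to the density of $\mathbb Q$ is thus everywhere at least $(1+h^T\Sigma_{\mathbb Q}^{-1}h)^{-1/2}\ge1/2$.

Let $\mathcal D$ consist of the other subjects' data and the target's deviations from its own mean. It is independent of $(X,T)$. For any predictor $\hat f(X,T,\mathcal D)$ of $\xi'$ with finite risk, define

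$$\hat g(\mathcal D)=\gamma^{-1}\int\hat f\,T\,d\mathbb Q .$$

The density bound and Bessel's inequality give

$$E_g\{\hat f-E(\xi'\mid X,T)\}^2\ge\tfrac12\gamma^2E_g\|\hat g-g\|^2 .\tag{19}$$

**Step 4: testing the signs.** Consider two vectors $g$ that differ in one sign. Revealing all the $x_i,y_i,z_{ij}$ and all the curves can only increase the Kullback–Leibler divergence between the two laws of $\mathcal D$. Given these latent variables, the two models differ by a mean shift in Gaussian noise of variance $\delta$. The divergence is therefore at most

$$\frac{2nt}{\nu d}\le2a\le\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Under the uniform distribution on $g$, each sign is then estimated incorrectly with probability at least $1/4$. Each such error adds at least $t/d$ to $\|\hat g-g\|^2$. Hence $\max_gE_g\|\hat g-g\|^2\ge t/4$.

By (19), the maximal regret for $\xi_1=\xi'/\sqrt J$ is at least $\gamma^2t/(8J)$. For $\iota=1$ this has order $\min(1/J,d_\alpha/n)$. For $\iota=0$ it has order $\min\{1/J,d_\beta/(nJ)\}$. The larger of these two orders is at least $r^*/2$, which proves (a). ∎

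## References

Cederbaum J, Pouplier M, Hoole P, and Greven S (2016). Functional linear mixed models for irregularly or sparsely sampled data. *Statistical Modelling*, 16:67–88.

Cui E, Li R, Crainiceanu CM, and Xiao L (2023). Fast multilevel functional principal component analysis. *Journal of Computational and Graphical Statistics*, 32:366–377.

Das K, Jiang J, and Rao JNK (2004). Mean squared error of empirical predictor. *The Annals of Statistics*, 32:818–840.

Di C, Crainiceanu CM, Caffo BS, and Punjabi NM (2009). Multilevel functional principal component analysis. *The Annals of Applied Statistics*, 3:458–488.

Dobriban E, Leeb W, and Singer A (2020). Optimal prediction in the linearly transformed spiked model. *The Annals of Statistics*, 48:491–513.

Efron B and Morris C (1972). Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, 59:335–347.

Fan Z, Johnstone IM, and Sun Y (2018). Spiked covariances and principal components analysis in high-dimensional random effects models. arXiv:1806.09529.

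Gajardo A, Dai X, and Müller H-G (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

Gavish M, Leeb W, and Romanov E (2023). Matrix denoising with partial noise statistics: Optimal singular value shrinkage of spiked F-matrices. *Information and Inference*, 12. arXiv:2211.00986.

Greven S, Crainiceanu C, Caffo B, and Reich DS (2010). Longitudinal functional principal component analysis. *Electronic Journal of Statistics*, 4:1022–1054.

Hsu D, Kakade SM, and Zhang T (2014). Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14:569–600.

Ito T and Kubokawa T (2018). Empirical best linear unbiased predictors in multivariate nested-error regression models. arXiv:1804.09940.

Rao CR (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proceedings of the Fifth Berkeley Symposium*, 1:355–372.

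Seidman TI (1980). Nonconvergence results for the application of least-squares estimation to ill-posed problems. *Journal of Optimization Theory and Applications*, 30:535–547.

Shou H, Zipunnikov V, Crainiceanu CM, and Greven S (2015). Structured functional principal component analysis. *Biometrics*, 71:247–257.

Stein ML (2014). Limitations on low rank approximations for covariance matrices of spatial data. *Spatial Statistics*, 8:1–19.

Tsybakov AB (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin R (2018). *High-Dimensional Probability*. Cambridge University Press.

Werkmann V, Shah AS, Stemper BD, and Harezlak J (2026). High-dimensional four-level structured functional principal component analysis for unbalanced level data with application to concussion data. arXiv:2611.05682.

Xiao L, Zipunnikov V, Ruppert D, and Crainiceanu C (2016). Fast covariance estimation for high-dimensional functional data. *Statistics and Computing*, 26:409–421.

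Yan S and Yao F (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yu Y, Wang T, and Samworth RJ (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323.
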